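# The Branching Matrix of an Irreducible CBI Diffusion Is Estimable from One Trajectory for Two Types but Not for Three

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study estimation in $d$-type continuous-state branching diffusions with immigration (CBI-processes) from one trajectory observed at integer times, without assuming ergodicity. The branching matrix is irreducible and its eigenvalues lie in the strip $|\mathrm{Im}\,\lambda|<\pi$, which is automatic for $d\le2$. For $d\le2$, the weighted conditional least squares estimators of this matrix and of the diffusion coefficients are strongly consistent in the subcritical, critical and supercritical cases. For $d\ge3$ the matrix has no consistent estimator at all, although different matrices give mutually singular laws. The obstruction is an eigenvalue with two independent eigenvectors whose real part exceeds half the positive growth rate. The law of the process is then absolutely continuous with respect to a mixture of explicit "mirror" models, and the least squares estimator converges to a random one of them. The same dichotomy holds for Galton–Watson processes with immigration whose offspring and immigration laws have full support on a fixed, sufficiently large box.

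## 1 Introduction

Branching processes with immigration are used as models of populations and, following Cox et al. (1985), of interest rates. Their continuous-state version goes back to Kawazu and Watanabe (1971). For several types, see Watanabe (1969) and Barczy, Li and Pap (2015). When several populations or currencies act on one another, the basic model is

$$dX_i(t)=\Big(a_i+\sum_{j=1}^dF_{ij}X_j(t)\Big)dt+\sigma_i\sqrt{X_i(t)}\,dW_i(t),\qquad i=1,\dots,d. \tag{1.1}$$

Here $a_i,\sigma_i>0$ and the $W_i$ are independent Brownian motions. For $i\ne j$, the number $F_{ij}\ge0$ measures the influence of type $j$ on type $i$. Let $r$ be the largest real part of an eigenvalue of the *branching matrix* $F$. The process is subcritical, critical or supercritical according as $r<0$, $r=0$ or $r>0$.

For one type, the branching rate can be estimated without knowing which case holds. Wei and Winnicki (1990) showed this for Galton–Watson processes with immigration (GWI-processes), using weighted conditional least squares estimators (WCLSEs). Continuous-state results are given by Overbeck and Rydén (1997) and Huang et al. (2011). Lockhart (1982) showed that in the supercritical case essentially only the offspring mean and variance are estimable. Braunsteins et al. (2025) extend his result to controlled processes.

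Less is known for several types. Xu (2014), whose drift matrix is $B=-F$, treats (1.1) for $d=2$ and $r<0$, and restricts the number of types only to simplify the presentation. Critical two-type models are studied by Barczy, Körmendi and Pap (2015) and Körmendi and Pap (2018). In the supercritical case, Shete and Sriram (2003) and Maaouia and Touati (2005) work mainly with data finer than the population sizes.

In this work we ask whether the population sizes determine $F$ when nothing is assumed about $r$. For irreducible $F$ the answer is yes for two types and no for three or more. For example, take equal $\sigma_i$ and

$$F=\begin{pmatrix}5&1&1\\1&5&1\\1&1&5\end{pmatrix},$$

with eigenvalues $7,4,4$. The WCLSE converges almost surely to a random positive symmetric matrix with eigenvalues $7,4,3$. Every estimator that is consistent at all positive matrices with distinct real eigenvalues converges in probability to the same wrong limit. If $2a_i\ge\sigma_i^2$, observing the whole path does not help.

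We find the limit of the WCLSE for every irreducible $F$ with spectrum in the strip $|\mathrm{Im}\,\lambda|<\pi$, and we decide exactly when another estimator can repair its failure. We also show that, for two types, no test can consistently separate independent growth at a common rate from mutual influence. The $a_i$ are nuisance parameters throughout.

Several ingredients are known. The threshold $r/2$ is that of Kesten and Stigum (1966); see Barczy et al. (2020) for CBI-processes. Least squares can converge to a random limit in vector autoregressions with a repeated explosive root (Nielsen 2008; Phillips and Magdalinos 2013; see also Sarkar and Rakhlin 2019). Those results concern a particular estimator, whereas our negative results concern all estimators. Reflecting eigenvalues by a Riccati equation is classical in control theory (Kwakernaak and Sivan 1972). The simplest instance of our mixture theorem is an analogue of the representation of Pólya's urn as mixed coin tossing (Blackwell and Kendall 1964). That pairwise singular laws need not be simultaneously separable is known abstractly (Mauldin et al. 1983). Lockhart's argument compares two non-singular laws and cannot detect this obstruction.

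Section 2 constructs the mirror models and states the mixture theorem. Section 3 defines the estimators, and Section 4 contains the statistical results. The proofs are collected in Section 5.

## 2 Multitype CBI-processes and their mirror images

Fix $X_0\in(0,\infty)^d$. Write $\theta=(A,F,\Sigma)$, where $A=(a_i)\in(0,\infty)^d$ and $\Sigma=\mathrm{diag}(\sigma_i)$. It is convenient to allow any real matrix $F$ in (1.1), with $\sqrt{|X_i|}$ in place of $\sqrt{X_i}$. The equation has a unique strong solution (Yamada and Watanabe 1971). Its law $\mathbf P_\theta$ depends measurably on $(X_0,\theta)$, and the solution is nonnegative when the off-diagonal entries of $F$ are.

We always assume that

$$|\mathrm{Im}\,\lambda|<\pi\quad\text{for every eigenvalue }\lambda\text{ of }F. \tag{2.1}$$

Then $F$ is the principal logarithm of $e^F$, so none of our negative results comes from the ambiguity of the logarithm.

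Let $\Theta$ be the set of parameters for which $F$ is irreducible with nonnegative off-diagonal entries. Let $\Theta_0$ be the set for which $F=rI$ with $r>0$. Put $\bar\Theta=\Theta\cup\Theta_0$.

**Definition 2.1.** The parameter $\theta$ is *regular* if $r\le0$, or if every eigenvalue of $F$ with real part greater than $r/2$ has geometric multiplicity one.

For $d\le2$, a matrix that is irreducible with nonnegative off-diagonal entries has real, simple eigenvalues. Hence (2.1) is automatic and every $\theta\in\Theta$ is regular.

Now let $\theta\in\bar\Theta$ with $r>0$. Write $\mathbb R^d=E_+\oplus E_-$ for the spectral subspaces of $F$ belonging to $\mathrm{Re}\,\lambda>r/2$ and $\mathrm{Re}\,\lambda\le r/2$. Let $\pi_\pm$ be the corresponding projections, and let $\pi_0$ be the spectral projection for $r$. Let $\nu$ be the degree of the minimal polynomial of $F$ on $E_+$, so that $\theta$ is regular exactly when $\nu=\dim E_+$. For $z\in E_+$ put $K_z=\mathrm{span}\{F^jz:j\ge0\}$. The set

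$$\mathcal O=\{z\in E_+:\ \pi_0z\in(0,\infty)^d,\ \dim K_z=\nu\}$$

is open in $E_+$.

**Proposition 2.2.** *The limit $Z=\lim_n e^{-nF}\pi_+X_n$ exists and belongs to $\mathcal O$, $\mathbf P_\theta$-a.s.*

For $z\in\mathcal O$, let $N_z=K_z\oplus E_-$ and let $q$ be a matrix of full row rank with kernel $N_z$. Put $C=F-\frac r2I$ and define $C_z$ by $qC=C_zq$. The eigenvalues of $C_z$ have positive real parts. Set

$$D_z=\Sigma^2\mathrm{diag}(\pi_0z),\qquad G=\int_0^\infty e^{-sC_z}qD_zq^{\mathrm T}e^{-sC_z^{\mathrm T}}ds,\qquad \Pi_z=q^{\mathrm T}G^{-1}q,$$

with $\Pi_z=0$ if $N_z=\mathbb R^d$. The matrix $\Pi_z$ does not depend on the choice of $q$ and is continuous in $z$. The *mirror images* of $\theta$ are

$$F_z=F-D_z\Pi_z,\qquad \theta_z=(A,F_z,\Sigma). \tag{2.2}$$

They need not belong to $\Theta$. We write $F^*=F_Z$ and $\theta^*=\theta_Z$. For $r\le0$ we put $F^*=F$ and $\theta^*=\theta$.

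**Proposition 2.3.** *The matrix $F_z$ agrees with $F$ on $N_z$. Its eigenvalues on $\mathbb R^d/N_z$ are the numbers $r-\lambda$, where $\lambda$ runs through those of $F$ on that quotient. The parameter $\theta_z$ is regular and satisfies (2.1). Moreover, $F_z=F$ if and only if $\theta$ is regular, and $F_{z'}=F_z$ for $z'\in\mathcal O\cap K_z$.*

The next theorem is the basis of the paper.

**Theorem 2.4.** *Let $\theta\in\bar\Theta$ with $r>0$, and let $\mu$ be a probability measure on $\mathcal O$ with a positive continuous density. Then*

$$\mathbf P_\theta\ \ll\ \bar{\mathbf P}:=\int_{\mathcal O}\mathbf P_{\theta_z}\,\mu(dz)$$

*on $\sigma(X_0,X_1,X_2,\dots)$. If $2a_i\ge\sigma_i^2$ for all $i$, the same holds on $\sigma(X_t:t\ge0)$.*

**Example 2.1.** Let $d\ge3$, $\Sigma=\sigma I$ and $F=(d+1)I+\mathbf 1\mathbf 1^{\mathrm T}$, where $\mathbf 1=(1,\dots,1)^{\mathrm T}$. Then $r=2d+1$, $E_+=\mathbb R^d$ and $K_z=\mathrm{span}(\mathbf 1,z)$. Also $C_z=\frac12I$ and $D_z$ is scalar. Hence

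$$F_z=F-Q_z,$$

where $Q_z$ is the orthogonal projection onto $K_z^\perp$. Off-diagonal entries of an orthogonal projection are at most $1/2$. So every $F_z$ is positive and symmetric, and $\mathrm{tr}\,F_z=\mathrm{tr}\,F-(d-2)$.

**Example 2.2.** Let $d=2$ and $F=rI$. Taking $q=(z_2,-z_1)$ gives

$$F_z=\frac{r}{\sigma_2^2z_1+\sigma_1^2z_2}\begin{pmatrix}\sigma_2^2z_1&\sigma_1^2z_1\\ \sigma_2^2z_2&\sigma_1^2z_2\end{pmatrix}.$$

The two types are independent, but in every mirror image each influences the other.

## 3 WCLSEs of $F$ and $\Sigma$

Let $(\mathscr F_t)$ be the natural filtration, and put $m(t,x)=e^{tF}x+\int_0^te^{sF}A\,ds$. Itô's formula gives

$$X_k=\rho+\gamma X_{k-1}+\varepsilon_k,\qquad \gamma=e^F,\quad \rho=\int_0^1e^{sF}A\,ds, \tag{3.1}$$

where the $\varepsilon_k$ are martingale differences. As in Wei and Winnicki (1990) and Xu (2014), we use the weights $g_k=(1+|X_{k-1}|)^{-1}$. Let $(\hat\rho_n,\hat\gamma_n)$ minimize

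$$\sum_{k=1}^ng_k|X_k-\rho-\gamma X_{k-1}|^2 .$$

Put $\hat F_n=\log\hat\gamma_n$ and $\hat A_n=(\int_0^1e^{s\hat F_n}ds)^{-1}\hat\rho_n$.

For $s\in\mathbb R^d$ define

$$\eta(x)s=\int_0^1e^{(1-t)F}\,\mathrm{diag}\big(s_im_i(t,x)\big)\,e^{(1-t)F^{\mathrm T}}dt. \tag{3.2}$$

For $\theta\in\bar\Theta$, the conditional covariance of $\varepsilon_k$ is $\eta(X_{k-1})\sigma^2$, where $\sigma^2=(\sigma_i^2)$. Let $\hat\eta_n$ be (3.2) evaluated at $(\hat A_n,\hat F_n)$, and let $\hat\varepsilon_k=X_k-\hat\rho_n-\hat\gamma_nX_{k-1}$. The estimator $\hat\sigma^2_n$ minimizes

$$\sum_{k=1}^ng_k^2\,\big|\hat\varepsilon_k\hat\varepsilon_k^{\mathrm T}-\hat\eta_n(X_{k-1})s\big|^2$$

over $s$. Matrices carry the Frobenius norm. An estimator is set to zero when it is not uniquely defined.

## 4 Consistency and non-existence of consistent estimators

"Consistent" means convergent in probability to the true value, and "strongly consistent" means convergent almost surely.

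**Theorem 4.1.** *For every $\theta\in\bar\Theta$ and $\epsilon>0$, $\mathbf P_\theta$-a.s.,*

$$|\hat F_n-F^*|+|\hat\sigma_n^2-\sigma^2|=O(n^{-1/2+\epsilon}).$$

*Thus $\hat\sigma_n^2$ is strongly consistent on $\bar\Theta$, and $\hat F_n$ is consistent at $\theta$ if and only if $\theta$ is regular.*

Other estimators are drawn to the same limit.

**Theorem 4.2.** *Let $\Theta'\subset\Theta$ be a Borel set and $\varphi$ a Borel function of the parameter. Suppose that $T_n=T_n(X_0,\dots,X_n)$ is consistent for $\varphi$ at every regular point of $\Theta'$. Then for every $\theta\in\bar\Theta$ and $\epsilon>0$,*

$$\mathbf P_\theta\big(|T_n-\varphi(\theta^*)|>\epsilon,\ \theta^*\in\Theta'\big)\to0 .$$

*If $2a_i\ge\sigma_i^2$ for all $i$, then $T_n$ may depend on $(X_t)_{t\le n}$.*

**Corollary 4.3.**

1. *For $d\le2$, $(\hat F_n,\hat\sigma_n^2)$ is strongly consistent on all of $\Theta$.*
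2. *For $d\ge3$, neither the trace nor any single entry of $F$ has a consistent estimator on $\Theta$. This remains so if $A$ and $\Sigma=\sigma I$ are known and $F$ is known to be positive and symmetric.*
3. *For $d=2$, a test whose rejection probability tends to one at every point of $\Theta$ also has rejection probability tending to one at every point of $\Theta_0$.*

*If $2a_i\ge\sigma_i^2$ for all $i$, statements 2 and 3 also hold for continuous observation.*

The mirror images are the only obstruction, in the following sense.

**Corollary 4.4.**

1. *Let $\theta\in\Theta$ be irregular. Some estimator of $F$ is consistent at $\theta$ and at all regular points of $\Theta$ if and only if $\mathbf P_\theta(\theta^*\in\Theta)=0$.*
2. *Let $\Theta'\subset\Theta$ be a Borel set with $\mathbf P_\theta(\theta^*\in\Theta')=1$ for all $\theta\in\Theta'$. A continuous function $\varphi(F,\sigma^2)$ has a consistent estimator on $\Theta'$ if and only if $\varphi(F^*,\sigma^2)=\varphi(F,\sigma^2)$ a.s. for all $\theta\in\Theta'$. In that case $\varphi(\hat F_n,\hat\sigma_n^2)$ is strongly consistent.*

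Any two given models can nevertheless be told apart.

**Theorem 4.5.** *If $\theta,\theta'\in\bar\Theta$ and $(F,\Sigma)\ne(F',\Sigma')$, then $\mathbf P_\theta$ and $\mathbf P_{\theta'}$ are mutually singular on $\sigma(X_0,X_1,\dots)$.*

**Remark 4.6.** Irregular matrices form a Lebesgue null set, but discarding a null set does not restore uniform consistency. Suppose $2a_i\ge\sigma_i^2$. By Girsanov's theorem and Scheffé's lemma, the law of a finite sample is continuous in $F$ in total variation. So uniform consistency on a dense subset of an open set of admissible matrices implies consistency on the whole open set. This is impossible if the set contains the matrix of Example 2.1 and its mirror images.

Finally, consider a $d$-type GWI-process with a fixed initial state. It satisfies (3.1), with $\gamma$ the offspring mean matrix and $\rho$ the immigration mean. Let $\varrho$ be the spectral radius of $\gamma$.

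**Theorem 4.7.**

1. *Suppose that $\gamma$ is primitive and that the offspring and immigration laws have all moments and nonsingular covariance matrices. If $\varrho>1$, suppose also that every eigenvalue with $|\lambda|^2>\varrho$ has geometric multiplicity one, which is automatic for $d\le2$. Then $\hat\gamma_n-\gamma=O(n^{-1/2+\epsilon})$ a.s. for every $\epsilon>0$.*
2. *For $d\ge3$, consider the GWI-processes whose offspring and immigration laws all have support $\{0,\dots,2d\}^d$. In this class, $\mathrm{tr}\,\gamma$ has no consistent estimator based on the generation sizes, even if the immigration law is known.*

## 5 Proofs

We write $x_n\preceq y_n$ if a.s. $x_n=O(n^\epsilon y_n)$ for every $\epsilon>0$. The letter $c$ denotes finite positive constants, which may be random in pathwise estimates. The letter $\delta$ denotes small deterministic positive constants.

### 5.1 Preliminary lemmas

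We first consider any adapted sequence satisfying the recursion in (3.1), with deterministic $X_0$. Put $w_k=g_k^{1/2}$ and $\xi_k=w_k\varepsilon_k$. Assume that

$$\mathbf E[\xi_k\mid\mathscr F_{k-1}]=0,\qquad \mathbf E[|\xi_k|^p\mid\mathscr F_{k-1}]\le c_p\quad(p\ge2), \tag{5.1}$$

with deterministic $c_p$. Let $\mathcal C$ be the event that, for some $\delta_0>0$, $\mathrm{Cov}(\xi_k\mid\mathscr F_{k-1})\ge\delta_0I$ for all large $k$.

If the spectral radius $\varrho$ of $\gamma$ exceeds one, we assume that it is a semisimple eigenvalue and the only eigenvalue of that modulus. Then $E_+$ is the spectral subspace for $|\lambda|^2>\varrho$, and $\pi_\pm,\pi_0,K_z,\nu$ are defined from $\gamma$ as in Section 2. For $\gamma=e^F$ the two definitions agree, by (2.1). If $\varrho\le1$, put $\pi_+=0$ and $\pi_-=I$.

The Borel–Cantelli lemma and the recursion give

$$|\xi_k|\preceq1,\qquad w_k\preceq w_{k+1}. \tag{5.2}$$

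We also use the following consequence of the Paley–Zygmund inequality. If $\xi$ is a centred real or complex variable with $\mathbf E|\xi|^2\ge\delta_0$ and $\mathbf E|\xi|^4\le c_4$, then for every constant $b$,

$$\mathbf P(|b+\xi|^2\ge\delta_0/2)\ge p(\delta_0,c_4)>0. \tag{5.3}$$

Indeed, $\mathbf E|b+\xi|^2\ge|b|^2+\delta_0$ and $\mathbf E|b+\xi|^4\le8(|b|^4+c_4)$.

**Lemma 5.1.** *If $\varrho\le1$, then $X_k=O(k^{2d+2})$ a.s. If $\varrho>1$, there is a random $Z\in E_+$ such that a.s.*

$$X_k=\gamma^kZ+\varrho^{k/2}R_k,\qquad R_k=O(k^{d+1}),\qquad|\pi_+R_k|\preceq1. \tag{5.4}$$

*In particular $\varrho^{-k}X_k\to U:=\pi_0Z$. Almost surely on $\mathcal C$, $\dim K_Z=\nu$ and $U\ne0$.*

*Proof.* We have $X_k=\gamma^kX_0+\sum_{j\le k}\gamma^{k-j}(\rho+\varepsilon_j)$ and $|\varepsilon_j|\le cj(1+|X_{j-1}|)^{1/2}$. If $\varrho\le1$, the quantity $s_k=\max_{j\le k}(1+|X_j|)$ therefore satisfies $s_k\le ck^{d+1}s_k^{1/2}$. This proves the first claim.

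If $\varrho>1$, then $|\gamma^j|\le c\varrho^j$, and $s_k=\max_{j\le k}\varrho^{-j}(1+|X_j|)$ satisfies $s_k\le c(1+s_k^{1/2})$. Hence $|\varepsilon_k|\preceq\varrho^{k/2}$. Put

$$Z=\pi_+X_0+\sum_{j\ge1}\gamma^{-j}\pi_+(\rho+\varepsilon_j),$$

the inverse being taken on $E_+$. Then (5.4) follows from $|\gamma^{-j}\pi_+|\le c\varrho^{-j/2}e^{-\delta j}$ and $|\gamma^j\pi_-|\le c(1+j)^{d-1}\varrho^{j/2}$.

The vectors $z$ with $\dim K_z<\nu$ form a finite union of proper invariant subspaces of $E_+$. Each is annihilated by a complex left eigenvector $\ell$ whose eigenvalue satisfies $|\lambda|^2>\varrho$. So it suffices to show that $\ell^{\mathrm T}Z\ne0$ a.s. on $\mathcal C$.

Up to an $\mathscr F_k$-measurable term, $\ell^{\mathrm T}Z$ equals $\sum_{j>k}\lambda^{-j}\ell^{\mathrm T}\varepsilon_j$. The argument used for $s_k$, applied to conditional $L^2$-norms, gives

$$\mathbf E[(1+|X_{k+j}|)^2\mid\mathscr F_k]\le c\varrho^{2j}(1+|X_k|)^2$$

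with deterministic $c$. By (5.1) and Minkowski's inequality, $\lambda^kw_{k+1}\sum_{j>k}\lambda^{-j}\ell^{\mathrm T}\varepsilon_j$ has bounded conditional fourth moment. On $\mathcal C$ its conditional variance is eventually bounded below, because of its first term. By (5.3), $\liminf_k\mathbf P(\ell^{\mathrm T}Z\ne0\mid\mathscr F_k)>0$ on $\mathcal C$. Lévy's zero–one law gives $\ell^{\mathrm T}Z\ne0$ there.

Finally, $\dim K_Z=\nu$ means that $Z$ has the same minimal polynomial as $\gamma$ on $E_+$. This forces $\pi_0Z\neq0$. $\square$

**Lemma 5.2.** *Suppose that $\varrho\le1$ or $\nu=\dim E_+$. Almost surely on $\mathcal C$, the pair $(\hat\rho_n,\hat\gamma_n)$ is eventually unique, and*

$$\sum_{k\le n}g_k|\hat\rho_n-\rho+(\hat\gamma_n-\gamma)X_{k-1}|^2\preceq1,\qquad|\hat\gamma_n-\gamma|\preceq n^{-1/2}. \tag{5.5}$$

*Proof.* For $b\in\mathbb R$ and $h\in\mathbb R^d$ put $h_\pm=\pi_\pm^{\mathrm T}h$ and

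$$f_k^-=w_k(b+h_-^{\mathrm T}X_{k-1}),\qquad f_k^+=w_kh_+^{\mathrm T}X_{k-1},\qquad f=f^-+f^+.$$

Write $\|f\|_n^2=\sum_{k\le n}f_k^2$. All estimates below hold on $\mathcal C$ for large $n$, uniformly in $(b,h)$. By Lemma 5.1, with $L=2d+3$,

$$w_k(1+|\pi_-X_{k-1}|+|\pi_-X_k|)\le n^L\qquad(k\le n). \tag{5.6}$$

**(1)** For each $n$, take a deterministic set of polynomially many pairs $(b,h)$ with $|h|=1$. Apply (5.3) conditionally on $\mathscr F_{k-1}$, for each rational $\delta_0$. Azuma's inequality, a union bound and the Borel–Cantelli lemma then give a random $p>0$ such that, for all these pairs,

$$w_k|b+h^{\mathrm T}X_k|\ge p\quad\text{for at least }pn\text{ indices }k<n. \tag{5.7}$$

Use an $n^{-L-1}$-net of $\{|b|\le n,\ |h|=1,\ h=h_-\}$. By (5.6), the bound (5.7) extends to this whole set, with a smaller $p$. By (5.2) we get $n\preceq\|f^-\|_n^2$ there. If $|h_-|=1$ and $|b|>n$, the term $f_1^-$ alone gives this bound. That term also bounds $|b|$ by $c(\|f^-\|_n+|h_-|)$. By homogeneity,

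$$|h_-|\preceq n^{-1/2}\|f^-\|_n,\qquad |b|+|h_-|\le c\|f^-\|_n. \tag{5.8}$$

**(2)** Let $n'=n-\lceil\log^2n\rceil$. We claim that

$$\|f^-\|_{n'}\le2\|f\|_n,\qquad\|f^+\|_{n'}\le n^{-1}\|f\|_n,\qquad|h_+|\le n^{-1}\|f\|_n. \tag{5.9}$$

Only the case $\varrho>1$ needs proof. Let $\Gamma=\gamma/\sqrt\varrho$ on $E_+$, so that $|\Gamma^{-j}|\le ce^{-\delta j}$. Let $\tilde h$ be the functional $y\mapsto h^{\mathrm T}\Gamma^ny$ on $E_+$. Then

$$f^+_{k+1}=w_{k+1}\varrho^{k/2}\;\tilde h\big(\Gamma^{k-n}Z+\Gamma^{-n}\pi_+R_k\big),$$

and $w_{k+1}\varrho^{k/2}$ has a positive limit. The vectors $\Gamma^{-1}Z,\dots,\Gamma^{-d}Z$ span $E_+$. So the last $d$ terms give $|\tilde h|\le c\|f^+\|_n$.

The same formula shows that $\|f^+\|_{n'}+|h_+|\le\epsilon_n|\tilde h|$, where $\epsilon_n$ decays faster than every power of $n$. By (5.6) and (5.8), $\|f^-\|_n\le cn^{L+1}\|f^-\|_{n'}$. Hence

$$\|f^+\|_{n'}+|h_+|\le c\epsilon_n\big(\|f\|_n+n^{L+1}\|f^-\|_{n'}\big).$$

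Together with $\|f^-\|_{n'}\le\|f\|_n+\|f^+\|_{n'}$, this proves (5.9).

It follows from (5.8) and (5.9) that $|h|\preceq n^{-1/2}\|f\|_n$ and $|b|\le c\|f\|_n$. In particular the minimizer is unique.

**(3)** Take for $(b,h^{\mathrm T})$ the $i$th row of $(\hat\rho_n-\rho,\hat\gamma_n-\gamma)$. The normal equations give $\|f\|_n^2=\sum_{k\le n}f_k\xi_{k,i}$.

We use Lemma 1 of Lai and Wei (1982) in the following form. If the vectors $\chi_k$ are predictable and $V_n=I+\sum_{k\le n}\chi_k\chi_k^{\mathrm T}$, then under (5.1)

$$\Big|V_n^{-1/2}\sum_{k\le n}\chi_k\xi_{k,i}\Big|^2=O(1+\log|V_n|)\quad\text{a.s.}$$

With $\chi_k=w_k(1,\pi_-X_{k-1})$, this and (5.6), (5.8), (5.9) give $|\sum_{k\le n'}f_k^-\xi_{k,i}|\preceq\|f\|_n$. The Cauchy–Schwarz inequality, (5.2) and (5.9) give the same bound for $\sum_{k\le n'}f^+_k\xi_{k,i}$ and for $\sum_{n'<k\le n}f_k\xi_{k,i}$. Thus $\|f\|_n\preceq1$, and (5.5) follows. $\square$

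We return to the diffusion. Standard moment bounds and the Burkholder–Davis–Gundy inequality give, for every real $F$,

$$\mathbf E\Big[\sup_{t\le1}|X_t-m(t,x)|^p\,\Big|\,X_0=x\Big]\le c_p(1+|x|)^{p/2}. \tag{5.10}$$

So (5.1) holds. The covariance of $\varepsilon_1$ is $\eta(x)\sigma^2$ with $\mathbf E|X_i(t)|$ in place of $m_i(t,x)$. For $\theta\in\Theta$ we have $m_i(t,x)\ge\delta(1+|x|)$ for $t\in[\frac12,1]$ and $x\ge0$. Hence $\mathbf P_\theta(\mathcal C)=1$.

Let $\Theta_+$ be the set of parameters, with no sign restriction on $F$, for which $r>0$ is a semisimple eigenvalue and all other eigenvalues have smaller real part. By the Perron–Frobenius theorem it contains the supercritical part of $\bar\Theta$. Put

$$\mathcal G=\{e^{-rn}X_n\text{ converges to some }U\in(0,\infty)^d\}.$$

For $\theta\in\Theta_+$, a.s. on $\mathcal G$ we have $FU=rU$ and $m(t,X_k)=e^{r(k+t)}(U+o(1))$ uniformly in $t\le1$. Therefore $\mathcal G\subset\mathcal C$ a.s., and by (5.10),

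$$\mathrm{Cov}(\xi_k\mid\mathscr F_{k-1})=g_k\,\eta(X_{k-1})\sigma^2+O(w_k)\quad\text{on }\mathcal G. \tag{5.11}$$

**Lemma 5.3.** *We have $|\hat F_n-F|+|\hat\sigma_n^2-\sigma^2|\preceq n^{-1/2}$ a.s. if $\theta\in\Theta$ and $r\le0$. The same holds a.s. on $\mathcal G$ if $\theta\in\Theta_+$ is regular.*

*Proof.* The logarithm is analytic near $\gamma$, so the bound for $\hat F_n$ follows from Lemma 5.2. Put $J(x)=\eta(x)/(1+|x|)$ and $J_k=J(X_{k-1})$. These linear maps are uniformly bounded. We first show that

$$\liminf_n\ \min_{|s|=1}\ \frac1n\sum_{k\le n}|J_ks|^2>0. \tag{5.12}$$

For real $\alpha$, the operator $S\mapsto\int_0^1e^{\alpha t}e^{(1-t)F}Se^{(1-t)F^{\mathrm T}}dt$ has eigenvalues $\int_0^1e^{\alpha t+(1-t)(\lambda+\lambda')}dt$, where $\lambda,\lambda'$ are eigenvalues of $F$. By (2.1) these are nonzero. Thus $J(y)$ tends to an injective map when $|y|\to\infty$ and $y/|y|$ tends to a positive eigenvector of $F$. This proves (5.12) for $r>0$.

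If $r=0$, then as $j\to\infty$ the vector $m(j,x)$ tends to infinity in the direction of the Perron vector, uniformly over $x\in\mathcal K:=[0,\infty)^d$.

If $r<0$, then $m(j,x)\to m_\infty=-F^{-1}A>0$ locally uniformly. The map $J(m_\infty)$ is injective because $m(t,m_\infty)=m_\infty$. In this case $\sup_k\mathbf E|X_k|^2<\infty$, and summing (3.1) gives $n^{-1}\sum_{k\le n}X_k\to m_\infty$ a.s. So $X_k$ lies in some bounded deterministic set $\mathcal K$ with positive lower frequency.

In both cases there is a $j$ with $|\eta(m(j,x))s|\ge\delta(1+|x|)|s|$ for all $x\in\mathcal K$. Since $\eta$ is affine in $x$, the Cauchy–Schwarz inequality gives, for the process started at $x$,

$$|\eta(m(j,x))s|^2\le\mathbf E|J(X_j)s|^2\;\mathbf E(1+|X_j|)^2 .$$

Hence $\mathbf E|J(X_j)s|^2\ge\delta|s|^2$ for $x\in\mathcal K$. The strong law for bounded martingale differences, applied along residue classes modulo $j$, now gives (5.12).

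Let $\hat J_k=g_k\hat\eta_n(X_{k-1})$. By (5.5), $\sum_{k\le n}g_k^2|\hat\rho_n-\rho|^2\preceq1$. Also

$$|\hat J_k-J_k|\le c\big(|\hat F_n-F|+g_k|\hat\rho_n-\rho|\big).$$

So $\sum_{k\le n}|\hat J_k-J_k|^2\preceq1$, and (5.12) holds for $\hat J_k$ as well. By (5.2), (5.5) and (5.11),

$$g_k\hat\varepsilon_k\hat\varepsilon_k^{\mathrm T}=\hat J_k\sigma^2+\Xi_k+\Delta_{k,n},\qquad\sum_{k\le n}|\Delta_{k,n}|^2\preceq1,$$

where $\Xi_k=\xi_k\xi_k^{\mathrm T}-\mathrm{Cov}(\xi_k\mid\mathscr F_{k-1})$. The martingale strong law gives $|\sum_{k\le n}J_k^{\mathrm T}\Xi_k|\preceq n^{1/2}$, where $J_k^{\mathrm T}$ is the adjoint map. By the Cauchy–Schwarz inequality, $|\sum_{k\le n}\hat J_k^{\mathrm T}(\Xi_k+\Delta_{k,n})|\preceq n^{1/2}$. The normal equations and (5.12) complete the proof. $\square$

Let $\tau$ be the exit time of $X$ from $(0,\infty)^d$.

**Lemma 5.4.** *For any $F$, any $t>0$ and any initial state in $(0,\infty)^d$, the law of $X_t$ restricted to $(0,\infty)^d$ is equivalent to Lebesgue measure. For $\theta\in\bar\Theta$, $X_t\in(0,\infty)^d$ a.s. If moreover $2a_i\ge\sigma_i^2$ for all $i$, then $\tau=\infty$ a.s.*

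*Proof.* Up to time $\tau$, the vector $(2\sqrt{X_i}/\sigma_i)_i$ is a Brownian motion with a drift that is locally bounded on the open orthant. By Girsanov's theorem, $\mathbf P(X_t\in\cdot\,,\tau>t)$ is equivalent to Lebesgue measure there. If $X_t$ lies in the open orthant, the path stays there during $[s,t]$ for some rational $s<t$. The Markov property then gives the first claim.

For $\theta\in\bar\Theta$, the comparison theorem (Ikeda and Watanabe 1989, Chapter VI) bounds $X_i$ below by the one-type process with drift $a_i+F_{ii}x$. That process has no atom at zero, and it never hits zero if $2a_i\ge\sigma_i^2$. $\square$

### 5.2 Proofs for Section 2

**Proof of Proposition 2.2.** For $\theta\in\Theta$, Lemma 5.1 gives the limit, with $\dim K_Z=\nu$ and $U\ne0$. The vector $U$ is nonnegative and is a multiple of the Perron vector, so it is positive. For $\theta\in\Theta_0$, apply this to each coordinate. In particular $\mathbf P_\theta(\mathcal G)=1$. $\square$

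**Proof of Proposition 2.3.** The matrix $G$ solves $C_zG+GC_z^{\mathrm T}=qD_zq^{\mathrm T}$. Consequently

$$\Pi_zC+C^{\mathrm T}\Pi_z=\Pi_zD_z\Pi_z,\qquad\tfrac12\mathrm{tr}(D_z\Pi_z)=\mathrm{tr}\,C_z=:\beta, \tag{5.13}$$

and $q(C-D_z\Pi_z)=-GC_z^{\mathrm T}G^{-1}q$. Since $\ker\Pi_z=N_z$, this proves the statements about $N_z$ and the eigenvalues. It also shows that $F_z=F$ exactly when $\nu=\dim E_+$.

The spectral subspace of $F_z$ for $\mathrm{Re}\,\lambda>r/2$ is the cyclic space $K_z$. So $\theta_z$ is a regular point of $\Theta_+$. If $z'\in\mathcal O\cap K_z$, then $K_{z'}=K_z$ and $\pi_0z'$ is a positive multiple of $\pi_0z$. The product $D_z\Pi_z$ is unchanged by this scaling. $\square$

We record two further facts. First, $\beta$ does not depend on $z$, because the characteristic polynomial of $F$ on $K_z$ is its minimal polynomial on $E_+$.

Second, regard $Z$ and $\theta^*$ as functions of the path, defined through the fixed $\theta$. Then

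$$\theta^*=\theta_z\qquad\mathbf P_{\theta_z}\text{-a.s. on }\mathcal G. \tag{5.14}$$

Indeed, Lemma 5.1 for $\theta_z$ gives $X_n=e^{nF_z}Z'+O(n^{d+1}e^{rn/2})$ with $Z'\in\mathcal O\cap K_z$ on $\mathcal G$. Since $F_z=F$ on $K_z$, we get $Z=Z'$.

**Proof of Theorem 2.4.** We may assume that $\theta$ is irregular.

**(1) The likelihood ratio.** Put

$$Y_s=e^{-rs/2}X_s,\qquad S_s=e^{-rs}\Sigma^2\mathrm{diag}(X_s),\qquad dM_s=S_s^{1/2}dW_s .$$

Under $\mathbf P_\theta$ we have $dY_s=(CY_s+e^{-rs/2}A)\,ds+dM_s$. Write $D=D_z$ and $\Pi=\Pi_z$. Apply Girsanov's theorem, localized at the exit times from compact subsets of the open orthant. On $\mathscr F_n\cap\{\tau>n\}$, the density $L_n(z)$ of $\mathbf P_{\theta_z}$ with respect to $\mathbf P_\theta$ satisfies

$$\log L_n(z)=-\int_0^nY_s^{\mathrm T}\Pi DS_s^{-1}dM_s-\frac12\int_0^nY_s^{\mathrm T}\Pi DS_s^{-1}D\Pi Y_s\,ds.$$

Stochastic integrals are expanded in coordinates, so that they are continuous in $z$. Itô's formula for $Y^{\mathrm T}\Pi Y$ and (5.13) give

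$$\begin{aligned}\log L_n(z)={}&-\tfrac12Y_n^{\mathrm T}\Pi Y_n+\tfrac12Y_0^{\mathrm T}\Pi Y_0+\tfrac12\int_0^n\mathrm{tr}(\Pi S_s)\,ds+\int_0^ne^{-rs/2}Y_s^{\mathrm T}\Pi A\,ds\\&-\tfrac12\int_0^nY_s^{\mathrm T}\Pi(DS_s^{-1}-I)D\Pi Y_s\,ds-\int_0^nY_s^{\mathrm T}\Pi(DS_s^{-1}-I)\,dM_s.\end{aligned} \tag{5.15}$$

In steps (2) and (3) we work $\mathbf P_\theta$-a.s. on $\{\tau=\infty\}$.

**(2) A set on which the likelihood is large.** For $k\le s\le k+1$ write $Y_s=e^{(s-k)C}Y_k+\zeta_s$. By (5.10) and the Borel–Cantelli lemma, $\zeta_s=O(k)$. Hence Lemma 5.1 gives, for all real $s\ge0$,

$$Y_s=e^{sC}Z+R_s,\qquad|R_s|\le c(1+s)^{d+1},\qquad S_s=D_Z+O(e^{-\delta s}).$$

Put $z_n=e^{-nC}\pi_+Y_n$ and

$$\mathcal B_n=\{z_n+e^{-nC}y:\ y\in E_+,\ |y|\le1\}.$$

This set lies within distance $ce^{-\delta n}$ of $Z$, so $\mathcal B_n\subset\mathcal O$ for large $n$. For $z=z_n+e^{-nC}y\in\mathcal B_n$ and $s\le n$, we have $e^{sC}z\in K_z$ and

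$$Y_s-e^{sC}z=R_s-e^{-(n-s)C}(\pi_+R_n+y).$$

Since $n\le(1+s)(1+n-s)$, we obtain, uniformly in $z\in\mathcal B_n$ and $s\le n$,

$$\mathrm{dist}(Y_n,N_z)\le1,\qquad\mathrm{dist}(Y_s,N_z)\le c(1+s)^{d+1},\qquad|D_zS_s^{-1}-I|\le ce^{-\delta s}. \tag{5.16}$$

The matrix $\Pi$ is bounded and vanishes on $N_z$. So the third term of (5.15) is $n\beta+O(1)$, and the first, second, fourth and fifth terms are $O(1)$.

The last term needs care, because $\mathcal B_n$ depends on the future. On $[k,k+1]$ write

$$DS_s^{-1}-I=(DS_k^{-1}-I)+D(S_s^{-1}-S_k^{-1}).$$

Let $y_k$ be the orthogonal projection of $Y_k$ onto $N_z^\perp$. As $N_z$ is $C$-invariant, $\Pi Y_s=\Pi(e^{(s-k)C}y_k+\zeta_s)$. The integral over $[k,k+1]$ is therefore a sum of boundedly many terms of the forms

$$u\,[\Pi(DS_k^{-1}-I)]_{ij}\int_k^{k+1}\alpha_s\,dM_j(s),\qquad u\,[\Pi D]_{ij}\int_k^{k+1}\alpha_s[S_s^{-1}-S_k^{-1}]_{jj}\,dM_j(s).$$

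Here $u$ is $1$ or a coordinate of $y_k$, and $\alpha_s$ is a coordinate of $\zeta_s$ or an entry of $e^{(s-k)C}$. These Itô integrals do not involve $z$, and the factors in front of them are continuous in $z$. So the expansion holds a.s. for all $z$ at once.

The two integrals have quadratic variations $O(k^2)$ and $O(k^2e^{-2\delta k})$. For deterministic $b_k>0$, the probability that an Itô integral exceeds $kb_k$ in modulus while its quadratic variation is at most $b_k^2$ is at most $k^{-2}$. By the Borel–Cantelli lemma, the integrals are $O(k^3)$ and $O(k^3e^{-\delta k})$. With (5.16), the sum over $k<n$ is bounded uniformly in $n$ and $z\in\mathcal B_n$. We have proved that, for large $n$,

$$\inf_{z\in\mathcal B_n}\log L_n(z)\ge n\beta-c. \tag{5.17}$$

**(3) Its volume.** Consider the polynomials $p$ of degree less than $\nu$ whose coefficients are within $\epsilon$ of those of the constant $1$. Choose $\epsilon$ so small that $p(F)^{-1}$ has operator norm at most $2$, and that all the sets $p(F)\mathcal B_n$, for large $n$, lie in one compact subset of $\mathcal O$.

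By Proposition 2.3, $L_n(p(F)z)=L_n(z)$. So (5.17) holds on $\mathcal B_n'=\bigcup_pp(F)\mathcal B_n$. Since $p(F)$ commutes with $C$ and $z_n\to Z\in\mathcal O$, there is an $\epsilon'>0$ independent of $n$ such that

$$\mathcal B_n'\supset z_n+\{y\in K_{z_n}:|y|\le\epsilon'\}+e^{-nC}\{y\in E_+:|y|\le\tfrac12\}.$$

The map induced by $e^{-nC}$ on $E_+/K_{z_n}$ has determinant $e^{-n\beta}$. By Fubini's theorem, the set on the right has volume at least $c^{-1}e^{-n\beta}$. The density of $\mu$ is bounded below on compact sets. Therefore

$$\inf_n\bar L_n>0,\qquad\text{where }\bar L_n=\int L_n(z)\,\mu(dz). \tag{5.18}$$

**(4) Absolute continuity.** Let $\Omega_j=\{\tau=\infty,\ \inf_n\bar L_n\ge1/j\}$. For $H\in\mathscr F_n$,

$$\bar{\mathbf P}(H)\ge\mathbf E_\theta[1_{H\cap\{\tau>n\}}\bar L_n]\ge j^{-1}\mathbf P_\theta(H\cap\Omega_j).$$

By the monotone class theorem, the inequality between the outer terms holds for all events $H$. Hence, for every initial state in the open orthant,

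$$\mathbf P_{\theta_z}(H)=0\text{ for a.e. }z\quad\Longrightarrow\quad\mathbf P_\theta(H\cap\{\tau=\infty\})=0. \tag{5.19}$$

If $2a_i\ge\sigma_i^2$ for all $i$, Lemma 5.4 finishes the proof.

In general, let $H\in\sigma(X_0,X_1,\dots)$ be $\bar{\mathbf P}$-null and fix $j$. Use Lemma 5.4, the Markov property and Fubini's theorem. For Lebesgue-a.e. positive $(x_1,\dots,x_j)$, the corresponding section of $H$ is null for the $\theta_z$-process started at $x_j$, for a.e. $z$. Apply (5.19) to these sections, and then Lemma 5.4 to $\theta$. This gives

$$\mathbf P_\theta\big(H,\ X_t\in(0,\infty)^d\text{ for all }t\ge j\big)=0.$$

Since $e^{-rt}X_t\to U\in(0,\infty)^d$ a.s., letting $j\to\infty$ gives $\mathbf P_\theta(H)=0$. $\square$

### 5.3 Proofs for Section 4

**Proof of Theorem 4.1.** For $r\le0$ this is Lemma 5.3. Let $r>0$, and let $H$ be the event that $\mathcal G$ occurs and the asserted bound fails. Every $\theta_z$ is a regular point of $\Theta_+$. So Lemma 5.3 and (5.14) give $\mathbf P_{\theta_z}(H)=0$. By Theorem 2.4, $\mathbf P_\theta(H)=0$. Since $\mathbf P_\theta(\mathcal G)=1$, the bound follows. The last assertion follows from Proposition 2.3. $\square$

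**Proof of Theorem 4.2.** Only $r>0$ needs proof. Put

$$H_n=\mathcal G\cap\{\theta^*\in\Theta',\ |T_n-\varphi(\theta^*)|>\epsilon\}.$$

By (5.14), $\mathbf P_{\theta_z}(H_n)=0$ if $\theta_z\notin\Theta'$. If $\theta_z\in\Theta'$, then $\mathbf P_{\theta_z}(H_n)\to0$ because $\theta_z$ is regular. Dominated convergence gives $\bar{\mathbf P}(H_n)\to0$, and Theorem 2.4 gives $\mathbf P_\theta(H_n)\to0$. $\square$

**Proof of Corollary 4.3.** Statement 1 follows from Theorem 4.1. Statement 3 follows from Example 2.2 and Theorem 4.2 with $\varphi\equiv1$.

For statement 2, take $\theta$ as in Example 2.1. By Theorem 4.2 it suffices to show that the trace and each entry of $F^*$ differ a.s. from those of $F$. For the trace this was shown in the example.

Each entry of $Q_z$ is a rational function of $z$. None vanishes identically, by permutation symmetry and because $Q_z$ has zero row sums and trace $d-2$. So each is nonzero for a.e. $z$. Now apply (5.14) and Theorem 2.4. $\square$

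**Proof of Corollary 4.4.** In both statements, necessity follows from Theorem 4.2. Sufficiency in statement 2 follows from Theorem 4.1.

For sufficiency in statement 1, set to zero the entries of $\hat F_n$ of modulus less than $n^{-1/3}$. By Theorem 4.1, the resulting matrix eventually has the sign pattern of the limit of $\hat F_n$. Report $\hat F_n$ if this pattern is irreducible with nonnegative off-diagonal entries. Otherwise report the matrix $F$ of the given $\theta$. This estimator has the required property. $\square$

**Proof of Theorem 4.5.** If $\Sigma\ne\Sigma'$, use $\hat\sigma_n^2$. Otherwise $\gamma\ne\gamma'$. Put $f_k=w_k(\rho-\rho'+(\gamma-\gamma')X_{k-1})$. By (5.7) and (5.2), $\sum|f_k|^2=\infty$ a.s. The martingale strong law shows that, $\mathbf P_\theta$-a.s.,

$$\sum_{k\le n}g_k\big(|X_k-\rho'-\gamma'X_{k-1}|^2-|X_k-\rho-\gamma X_{k-1}|^2\big)=\sum_{k\le n}\big(|f_k|^2+2f_k^{\mathrm T}\xi_k\big)\to+\infty.$$

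By symmetry, the left side tends to $-\infty$ under $\mathbf P_{\theta'}$. $\square$

**Proof of Theorem 4.7.** Given the past, $\varepsilon_k$ is a sum of $1+\sum_iX_{k-1,i}$ independent centred vectors. So (5.1) holds and $\mathcal C$ has probability one. Statement 1 is then Lemma 5.2.

For statement 2, let $\lambda_0>0$ solve $\lambda_0^2=\lambda_0+d$. Choose two laws with support $\{0,\dots,2d\}$ and means $\lambda_0+1$ and $1$. Let a parent of type $i$ have independent numbers of children of the various types, with the first law for type $i$ and the second for the others. The offspring covariance matrices $V_i$ then satisfy $\sum_iV_i=vI$ for some $v>0$.

Monomials of degree at most two are linearly independent on the box. Hence all nearby means and covariances are attained by offspring laws that depend continuously on them and are uniformly positive on the box.

Take $\lambda$ slightly larger than $\lambda_0$. Put $\varrho=\lambda+d$ and $t=\lambda/\sqrt\varrho>1$. Let $\mathbf P$ have mean matrix $\gamma=\lambda I+\mathbf 1\mathbf 1^{\mathrm T}$ and covariances $V_i$. With $\mathcal O$ and $Q_z$ as in Example 2.1, let $\mathbf P_z$ have mean matrix and covariances

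$$\gamma_z=\gamma-(\lambda-\varrho/\lambda)Q_z,\qquad V_{i,z}=V_i-\frac vd(1-t^{-2})Q_z .$$

These are attainable for all $z$ when $\lambda$ is close to $\lambda_0$. Use the same immigration law throughout. We show that $\mathbf P\ll\int\mathbf P_z\,\mu(dz)$. Since $\mathrm{tr}\,\gamma_z$ is a constant different from $\mathrm{tr}\,\gamma$, this proves statement 2.

All our laws have uniformly bounded third moments, and their characteristic functions are bounded in modulus by $e^{-\delta|u|^2}$ on $[-\pi,\pi]^d$. Fourier inversion therefore gives the uniform local limit theorem: the transition probability from $x$ to $x'$ differs by $O(|x|^{-(d+1)/2})$ from the Gaussian density at $x'$ with the same mean and covariance.

Put $Y_k=\varrho^{-k/2}X_k$ and $\Gamma=\gamma/\sqrt\varrho$. Define $\mathcal B_n$ as before, with $\Gamma$ in place of $e^C$. Here $E_-=\{0\}$, so Lemma 5.1 gives $Z\in\mathcal O$ and $R_k=O(k^{1/4})$, $\mathbf P$-a.s. As in (5.16), for $z\in\mathcal B_n$ and $k\le n$,

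$$|Q_zY_n|\le1,\qquad|Q_zY_k|\le c(1+k)^{1/4}.$$

So the standardized residuals at step $k$ are $O(k^{1/4})$ in both models. The relative error in the local limit theorem is thus $O(\varrho^{-k/2}e^{c\sqrt k})$.

For some random $s>0$, the two conditional covariances divided by $\varrho^k$ are $s^2I$ and $s^2(I-(1-t^{-2})Q_z)$, up to $O(e^{-\delta k})$. On the range of $Q_z$, the normalized mean matrices act as $t$ and $1/t$, and on $K_z$ they agree. Using $|ty'-y|^2-|y'-ty|^2=(t^2-1)(|y'|^2-|y|^2)$, we find that the log-likelihood ratio of step $k$ is

$$(d-2)\log t-\frac{t^2-1}{2s^2}\big(|Q_zY_k|^2-|Q_zY_{k-1}|^2\big)+O(e^{-\delta k}).$$

This holds uniformly in $z\in\mathcal B_n$ for $k_0\le k\le n$, where $k_0$ is random but independent of $n$. The first $k_0$ steps contribute a bounded amount, since the laws are uniformly positive on the box.

The sum telescopes and gives (5.17) with $\beta=(d-2)\log t$. Step (3) of the proof of Theorem 2.4, with polynomials in $\gamma$, gives (5.18). The first part of step (4), with $\tau=\infty$, gives the absolute continuity. $\square$
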